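# On the information added by simplified vine constructions

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum information bivariate copulas are intended as building blocks for vines. We determine how much information a simplified vine on $d\ge3$ variables can be forced to add to a specification. Suppose that the expectation of a 1-Lipschitz function with at most $1/\delta$ components is specified, at depth $\delta$ in its feasible region. For fixed $d$ and every regular vine, the worst-case excess over the minimum information copula is $(d-2)\log(1/\delta)+O(\log\log(1/\delta))$. For one fixed smooth constraint function the excess can be unbounded while the minimum information stays arbitrarily small. When all $n^d$ cell probabilities of a grid are specified, up to total variation $1/\log n$, the choice of vine matters. As $n\to\infty$ through powers of two, the worst-case excess per unit of $\log n$ is $d-2$ for C-vines and of order $d\log d$ for D-vines.

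**Keywords** Vine copulas · Information · Simplifying assumption · Uncertainty modelling · Expert judgement

## 1 Introduction

Experts and data rarely determine a joint distribution. They supply a number of constraints, and the analyst must choose one of the many distributions which satisfy them. The minimum information principle makes this choice so as to add as little dependence as possible. Bedford and Wilson (2014) develop it for bivariate copulas under expectation constraints, with a view to combining these copulas in a vine.

A vine is usually *simplified*, meaning that each of its bivariate copulas is the same for all values of the conditioning variables. If the constraints are placed directly on those copulas, then minimizing information edge by edge gives the least informative joint distribution (Bedford and Cooke 2002). In the higher trees, however, such constraints concern conditional ranks, which are not observable. We ask what happens when the constraints are expectations of functions of the variables themselves. Can a simplified vine satisfy them, and how much information must it add?

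We answer the second question in the worst case, for fixed $d\ge3$. Consider at most $1/\delta$ constraint functions which are jointly 1-Lipschitz, with a ball of radius $\delta$ of feasible values about the specified expectations. Every regular vine can then satisfy the constraints exactly, at a cost of $(d-2)\log(1/\delta)$ in additional information, to leading order. No vine can guarantee less. There is a single constraint, on a sum of bivariate functions, whose minimum information is only $O(\log\log(1/\delta))$ and which forces this cost on all simplified vines at once. We also give a fixed smooth constraint function for which the minimum information stays below any prescribed level, while the information needed by simplified vines tends to infinity at the boundary of the feasible region.

We then consider the specification of a full table of $n^d$ cell probabilities, to within total variation $1/\log n$, for large powers of two $n$. Here vines differ. C-vines are optimal to leading order, with worst-case excess $(d-2)\log n$. For D-vines the coefficient of $\log n$ lies between $\frac12d\log_2d-3d$ and $(d+4)\log_2d$. The higher trees are essential for this, since for Markov chains the coefficient grows at least quadratically.

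The simplifying assumption has received much attention; see Hobæk Haff et al. (2010), Stöber et al. (2013) and the review by Nagler (2024). The closest work to ours is that of Mroz et al. (2021). They showed that simplified copulas are dense in the uniform metric, using singular copulas in which one variable determines the others, and nowhere dense in several stronger senses. Our results measure the information which such approximation requires. Spanhel and Kurz (2019) studied Kullback–Leibler approximation of a given copula by simplified vines. Bedford et al. (2016) approximated multivariate densities by minimum information copulas which are allowed to vary with the conditioning variables. Kojadinovic and Martini (2025) treated the multivariate minimum information problem directly, without a vine.

Two of our tools come from elsewhere. Making variables conditionally independent through a latent variable, and counting the information this takes, is the idea behind the common information of Wyner (1975). Our lower bounds concern the simulation of many joint distributions from one fixed pair of variables, in the sense of Kamath and Anantharam (2016). They extend the classical union bound for random sign matrices used, for example, by Chor and Goldreich (1988).

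Section 2 collects facts about information and vines. In Sect. 3 we construct simplified vines satisfying given constraints, and in Sect. 4 we prove the lower bounds. Section 5 deals with tables and compares C-vines with D-vines. Section 6 concludes.

## 2 Copulas, information and vines

Throughout, $d\ge3$ is fixed, constants in $O(\cdot)$ depend only on $d$, and $[n]=\{1,\dots,n\}$.

### 2.1 Copulas and relative information

Let $X=(X_1,\dots,X_d)$ have copula density $f$. We write $f(x_S)$ and $f(x_S\mid x_D)$ for its marginal and conditional densities. Its information is $I(f)=\int f\log f$, and $I(X_S)$ denotes the information of the marginal on $S$. A copula without a density has infinite information.

We need two elementary inequalities. Let $\mu'$ and $\mu$ be probability measures with $\xi=\mathrm d\mu'/\mathrm d\mu$. Take a finite partition, and let $a(x)$ be the part containing $x$. Integrating over each part gives, for $\eta>0$,

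$$\mu'\Big\{x:\ \xi(x)<\eta\,\frac{\mu'(a(x))}{\mu(a(x))}\Big\}\le\eta .\tag{1}$$

In particular $\mu'\{\xi<\eta\}\le\eta$. Also, as $\xi\log\xi\ge-1$,

$$\int\xi\log\xi\,\mathrm d\mu\ \ge\ t\,\mu'\{\xi\ge e^t\}-1,\qquad t\ge0.\tag{2}$$

Divide each axis into $n$ equal cells and let $Y_k=\lceil nX_k\rceil$. The distribution $P$ of $Y$ is an *$n$-table*, that is, a distribution on $[n]^d$ with uniform marginals. Among copulas with table $P$, the one which is uniform within cells has least information, namely $I(P)=\sum_yP(y)\log(n^dP(y))$.

### 2.2 Simplified vines

We use the following standard facts (Bedford and Cooke 2001, 2002; Aas et al. 2009). A regular vine $\mathcal V$ is a nested sequence of $d-1$ trees. Each edge has a label $e=(i,j\mid D)$ and a variable set $\{i,j\}\cup D$. The first tree has vertex set $[d]$ and its edges have $D=\emptyset$. Every later edge joins two edges of the preceding tree, with variable sets $\{i\}\cup D$ and $\{j\}\cup D$. The last edge has variable set $[d]$.

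In a C-vine every nonempty $D$ contains a fixed root variable. In a D-vine, after ordering the variables, the edges are $(i,j\mid i+1,\dots,j-1)$ for $i<j$.

Let $U_{i|D}=F(X_i\mid X_D)$ be the conditional rank of $X_i$. A copula density is *simplified on* $\mathcal V$ if, for every edge, $(U_{i|D},U_{j|D})$ is independent of $X_D$. Let $c_e$ be the density of this pair. Every choice of bivariate copula densities $c_e$ gives a simplified density, and

$$f(X)=\prod_ec_e(U_{i|D},U_{j|D}),\qquad I(f)=\sum_eI(c_e).\tag{3}$$

The marginal on the variable set of an edge is the product over that edge and those below it. The ranks $U_{i|D\cup\{j\}}$ and $U_{j|D\cup\{i\}}$ are obtained by applying the conditional distribution functions of $c_e$ to $(U_{i|D},U_{j|D})$.

More generally, for disjoint sets $L,R,D$, call $(L,R)$ *simplified given* $D$ if there are variables $U=U(X_L,X_D)$ and $V=V(X_R,X_D)$ such that

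- $(U,V)$ is independent of $X_D$;
- $X_L$ is almost surely a function of $(U,X_D)$, and $X_R$ of $(V,X_D)$.

Given $X_D$, both changes of variable are one-to-one off null sets. So $(U,V)$ has a density $c$ with respect to the product of its marginals, and almost surely

$$c(U,V)=\frac{f(X_L,X_R\mid X_D)}{f(X_L\mid X_D)\,f(X_R\mid X_D)}.\tag{4}$$

Each edge of a simplified vine is an example, with $L=\{i\}$ and $R=\{j\}$.

## 3 The vine optimization problem

Let $h:[0,1]^d\to\mathbb R^m$ be the vector of constraint functions. We call it 1-Lipschitz if $|h(x)-h(x')|\le\max_k|x_k-x_k'|$, where $|\cdot|$ is the Euclidean norm. The feasible region is the set of values of $E[h(X)]$ over all copulas. A value $\alpha$ has *depth* $\delta$ if the closed ball of radius $\delta$ about $\alpha$ lies in this region. We compare

$$I(\alpha)=\inf\{I(f):E_f[h]=\alpha\}$$

with

$$I_{\mathcal V}(\alpha)=\inf\{I(f):E_f[h]=\alpha,\ f\text{ simplified on }\mathcal V\}.$$

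When $I(\alpha)$ is finite it is attained by a unique copula (Csiszár 1975, Theorem 2.1), the minimum information copula.

**Theorem 1** *Let $h$ be 1-Lipschitz and let $\alpha$ have depth $\delta>0$. Let $0<\epsilon\le\frac12$ and let $n\ge2/(\epsilon\delta)$ be an integer. Then $I(\alpha)<\infty$ and, for every regular vine $\mathcal V$,*

$$I_{\mathcal V}(\alpha)\le I(\alpha)+(d-2)\log\{4(dn+m+2)\}+\epsilon\log n .$$

*Proof* Number the variables so that $d$ is a leaf of the first tree. We shall store a latent variable in each of $X_1,\dots,X_{d-1}$.

Take any copula $C$, with $n$-table $P$. For $w\in[n]^{d-1}$ of positive probability, let $P(\cdot\mid w)$ be the conditional distribution of $Y_d$, and put

$$\jmath(w)=\sum_yP(y\mid w)\log(nP(y\mid w)).$$

The mean of $\jmath$ is the mutual information between $Y_d$ and the other cell numbers, so it is at most $\min\{I(C),\log n\}$.

Keep $P(\cdot\mid w)$ fixed. By Carathéodory's theorem, we can replace the distribution of $w$ by a distribution $\pi$ on at most $dn+m+2$ points while preserving the $d$ marginals, the mean of $\jmath$, and the mean of $h$ evaluated at cell centres. Call the new table a *reduction* of $C$. Under any distribution with these cell probabilities, the mean of $h$ is within $1/n$ of $E_C[h]$.

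Put $\omega_0=1-\epsilon$ and $\omega_t=\epsilon2^{-t}$ for $t\ge1$. On each axis $k<d$, divide every cell into intervals of lengths $\omega_t/n$, $t\ge0$. Given a copula $C_t$ with reduction $(\pi_t,P_t)$, divide the $t$th intervals further into intervals $J_k(t,w)$ of length $\omega_t\pi_t(w)$, with $J_k(t,w)$ inside cell $w_k$. This is possible because the reduction has uniform marginals.

Let $\Theta=(t,w)$ have probability $\omega_t\pi_t(w)$. Given $\Theta$, take the coordinates to be independent, with $X_k$ uniform on $J_k(\Theta)$ for $k<d$ and with $X_d$ of density $nP_t(\lceil nx\rceil\mid w)$. This defines a copula density $f$.

Every nonempty conditioning set contains some $k<d$, since a conditioning set $\{k\}$ requires $k$ to have two neighbours in the first tree. Such an $X_k$ determines $\Theta$. Hence $f$ is simplified on $\mathcal V$, with independence copulas above the first tree. Writing $\mathrm H$ for Shannon entropy, we have

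$$I(f)=(d-2)\mathrm H(\Theta)+E[\jmath_t(w)].$$

The entropy of $(\omega_t)$ is at most $\log4$, so

$$I(f)\le(d-2)\log\{4(dn+m+2)\}+\min\{I(C_0),\log n\}+\epsilon\log n.\tag{5}$$

It remains to choose the $C_t$ so that $E_f[h]=\alpha$. Let $\beta_t$ be the conditional mean of $h$ given $t$. It is fixed by the choices made at stage $t$, and is within $1/n$ of $E_{C_t}[h]$. Define $\alpha_t$ by

$$\alpha=\sum_{u<t}\omega_u\beta_u+\Big(\sum_{u\ge t}\omega_u\Big)\alpha_t .$$

Let $C_0$ be any copula with mean $\alpha$. Then $|\alpha_1-\alpha|\le1/(\epsilon n)\le\delta/2$. If $t\geq 1$ and $|\alpha_t-\alpha|\le\delta/2$, we can choose $C_t$ with mean $2\alpha_t-\alpha$. Then $\alpha_{t+1}=2\alpha_t-\beta_t$ is within $1/n\le\delta/2$ of $\alpha$. So the $\alpha_t$ stay bounded and $\sum_t\omega_t\beta_t=\alpha$. Now (5) shows that $I(\alpha)$ is finite, and minimizing over $C_0$ gives the bound. □

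In particular, every rank correlation matrix in the interior of the attainable set is realized by a simplified density of finite information on every regular vine.

## 4 Lower bounds on the added information

### 4.1 Random signs

The copula on an edge cannot depend on the conditioning variables. We shall let those variables select one of $q$ unrelated patterns, and show that a single copula cannot cheaply fit them all.

Let $Q\ge3$ and $q$ be integers and let $0<\eta<1$, with

$$q\ge32\eta^{-2}\lambda,\qquad\lambda=\log Q.\tag{6}$$

Take signs $g_s(a,b)=\pm1$ for $s\in[q]$ and $a,b\in[Q]$. A *label* is an element of $\{0,\pm1,\dots,\pm Q\}$. Extend each $g_s$ to pairs of labels so that it is odd in each argument. A *labelling* of $[M]$ assigns labels so that the nonzero ones have distinct absolute values.

We call $g$ *mixed* if, for every $M\le Q^2$ and all labellings $\phi_1,\psi_1,\dots,\phi_q,\psi_q$ of $[M]$, fewer than $32M\lambda/\eta^2$ pairs $(i,j)\in[M]^2$ satisfy

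$$\sum_{s=1}^qg_s(\phi_s(i),\psi_s(j))\ge\eta q.\tag{7}$$

**Lemma 1** *Independent uniform signs are mixed with probability at least $1-2Q^{-8q}$.*

*Proof* Fix $M$ and put $k=\lceil32M\lambda/\eta^2\rceil$. There are at most $(2Q+1)^{2Mq}\le e^{4Mq\lambda}$ systems of labellings and at most $M^{2k}\le e^{4k\lambda}$ sets of $k$ pairs. Each of these bounds is at most $e^{\eta^2qk/8}$.

Fix a system and a set of $k$ pairs, and add the left sides of (7) over the pairs. The nonzero terms are distinct entries of $g$, up to sign, and there are at most $qk$ of them. By Hoeffding's inequality the total reaches $\eta qk$ with probability at most $e^{-\eta^2qk/2}$. The property therefore fails at $M$ with probability at most $e^{-\eta^2qk/4}\le Q^{-8Mq}$. Now sum over $M$. □

For the next two results, let $g$ be mixed. Let $(U,V)$ have density $c$ with respect to the product $\mu\times\nu$ of its marginals. Let $Z$ be independent of $(U,V)$, let $S=S(Z)$ be uniform on $[q]$, and let $A=A(U,Z)$ and $B=B(V,Z)$ be labels.

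**Lemma 2** *Let $0<\Lambda\le Q^2$. Suppose that $\Pr(|A|=a\mid Z)$ and $\Pr(|B|=a\mid Z)$ are at most $1/\Lambda$ for all $a\in[Q]$. If $\mathcal H$ is an event determined by $(U,V)$ on which $c\le T$, then*

$$\big|E[g_S(A,B)1_{\mathcal H}]\big|\le2\eta\Pr(\mathcal H)+\frac{256\,T\lambda}{\eta^3\Lambda}.$$

*Proof* Draw $Z_s$ from the distribution of $Z$ given $S=s$, independently for each $s$ and independently of $(U,V)$. Put

$$G(u,v)=\frac1q\sum_sg_s(A(u,Z_s),B(v,Z_s)).$$

The expectation in question equals $E[G(U,V)1_{\mathcal H}]$. Condition on $Z_1,\dots,Z_q$ and let $\theta=(\mu\times\nu)\{G\ge2\eta\}$. As $G\le1$, the conditional expectation is at most $2\eta\Pr(\mathcal H)+T\theta$.

To bound $\theta$, put $M=\lceil\eta\Lambda/4\rceil\le Q^2$. Sample $u_1,\dots,u_M$ from $\mu$ and $v_1,\dots,v_M$ from $\nu$, all independently. Set $\phi_s(i)=A(u_i,Z_s)$, but replace this by zero if another $u_{i'}$ gives the same absolute value. Define $\psi_s$ likewise. These are labellings.

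Given $(u_i,v_j)$, the expected number of $s$ for which either of the two labels is changed is at most $2q(M-1)/\Lambda\le\eta q/2$. So if $G(u_i,v_j)\ge2\eta$, Markov's inequality shows that (7) holds with conditional probability at least $\frac12$. Counting pairs gives $M^2\theta/2\le32M\lambda/\eta^2$, whence $\theta\le256\lambda/(\eta^3\Lambda)$.

This proves the upper bound on the expectation. Replacing $A$ by $-A$ gives the lower bound. □

Let $p_A$ and $p_B$ be the conditional probabilities, given $Z$, of the observed values of $|A|$ and $|B|$.

**Proposition 1** *Suppose that $A$ and $B$ are never zero and that $\Pr\{g_S(A,B)\neq1\}\le\gamma$. Then for $1\le K\le Q$,*

$$\Pr\{c(U,V)\max(p_A,p_B)\le1/K\}\le2\gamma+2\eta+O\Big(\frac{\lambda^2}{\eta^3K}\Big).$$

*Proof* Call this event $\mathcal E$. The event $c<1/Q$ has probability at most $1/Q\le 1/K$. On $\mathcal E\cap\{c>Q\}$ we have $p_A<1/(KQ)$, which also has probability at most $1/K$.

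The remaining values of $c$ are covered by the $O(\lambda)$ disjoint events $\mathcal H_t=\{t\le c<2t\}$, where $t$ runs over the integer powers of two in $(1/(2Q),Q]$. Let $A_t$ equal $A$ when $p_A\le1/(Kt)$ and zero otherwise, and define $B_t$ likewise. Put

$$\mathcal E'=\bigcup_t\big(\mathcal H_t\cap\{A_tB_t\ne0\}\big).$$

Then $\mathcal E\cap\mathcal H_t\subset\mathcal E'$ for each $t$. By Lemma 2 with $\Lambda=Kt$ and $T=2t$,

$$\Pr(\mathcal E')-2\gamma\le E[g_S(A,B)1_{\mathcal E'}]=\sum_tE[g_S(A_t,B_t)1_{\mathcal H_t}]\le2\eta+\sum_t\frac{512\lambda}{\eta^3K}.$$

The result follows. □

### 4.2 A specification which is costly for every vine

A *test* is a pair $\tau=(L,R)$ of disjoint nonempty subsets of $[d]$ with $|L|=|R|$ and $\min L<\min R$. Let $\mathcal T$ be a set of tests containing all those with $|L|=1$.

Let $n$ be a large power of two, and put $\ell=\log n$ and $\eta=1/\ell$. Let $q$ be the power of two in $[\ell^4,2\ell^4)$, and let $N=n/(q2^{|\mathcal T|})$, so that $\log N=\ell-O(\log\ell)$. Identify each cell number $Y_k$ with a triple

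$$(s_k,a_k,\sigma_k)\in[q]\times[N]\times\{\pm1\}^{\mathcal T}.$$

For a test $\tau=(L,R)$ put $Q=N^{|L|}$. Condition (6) holds for large $n$, so we can fix mixed signs $g^\tau$. Regard $a_L=(a_k)_{k\in L}$ and $a_R$ as elements of $[Q]$. With $i=\min L$ and $j=\min R$, we say that $\tau$ is *passed* if

$$s_i=s_j\quad\text{and}\quad g^\tau_{s_i}(\sigma_i^\tau a_L,\ \sigma_j^\tau a_R)=1 .$$

Let $\Omega\subset[n]^d$ be the set where every test is passed, and let $P^*$ be uniform on $\Omega$.

Each test has its own two sign coordinates, belonging to different variables. So under the uniform distribution on $[n]^d$, the conditional probability of $\Omega$ is $q^{1-d}2^{-|\mathcal T|}$, whether we condition on a single $Y_k$ or on $(a_1,\dots,a_d)$. Hence $P^*$ is an $n$-table, $(a_1,\dots,a_d)$ is uniform under $P^*$, and

$$I(P^*)=(d-1)\log q+|\mathcal T|\log2=O(\log\ell).\tag{8}$$

Now let $f$ be a copula density with $\Pr(Y\notin\Omega)=O(\eta)$. Suppose that $(L,R)\in\mathcal T$ is simplified given a nonempty set $D$. Apply Proposition 1 with $Z=X_D$, with $S=s_k$ for some $k\in D$, and with $K=\ell^6$. On $\Omega$ all the $s_k$ agree, so $\gamma=O(\eta)$. We obtain

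$$c(U,V)\max(p_L,p_R)>\ell^{-6}\quad\text{with probability }1-O(\eta),\tag{9}$$

where $p_L$ and $p_R$ are the conditional probabilities, given $X_D$, of the observed $a_L$ and $a_R$.

**Proposition 2** *If $f$ is simplified on a regular vine and $\Pr(Y\notin\Omega)=O(\eta)$, then $I(f)\ge(d-2)\ell-O(\log\ell)$.*

*Proof* Take an edge $(i,j\mid D)$ with $D\ne\emptyset$. Each value of $a_i$ occupies a set of length $1/N$. By (1), conditionally on $X_D$, we have $f(X_i\mid X_D)\ge\eta Np_{\{i\}}$ with probability at least $1-\eta$. The same holds for $j$. Together with (4) and (9), this gives

$$\max\{f(X_i\mid X_j,X_D),\ f(X_j\mid X_i,X_D)\}\ge N\ell^{-7}\tag{10}$$

with probability $1-O(\eta)$. So there is an event of probability $1-O(\eta)$ on which (10) holds for every such edge, and $f(X_i,X_j)\ge\eta$ for every edge of the first tree.

Fix a point of this event and start at the last edge. Remove whichever of $i$ and $j$ attains the maximum in (10). This divides the density by at least $N\ell^{-7}$ and leaves the variable set of an edge in the preceding tree. After $d-2$ such steps we reach the first tree. The order of removal depends on the point, but in every case $f(X)\ge\eta(N\ell^{-7})^{d-2}$. Now apply (2), noting that $\eta\ell=1$. □

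It remains to express membership of $\Omega$ through an expectation.

**Theorem 2** *For every sufficiently small $\delta>0$ there are a real 1-Lipschitz function $h(x)=\sum_{i<j}h_{ij}(x_i,x_j)$ and a value $\alpha$ of depth $\delta$ such that*

$$I(\alpha)=O(\log\log(1/\delta))$$

*and, for every regular vine $\mathcal V$,*

$$I_{\mathcal V}(\alpha)\ge(d-2)\log(1/\delta)-O(\log\log(1/\delta)).$$

*Proof* Let $n$ be the largest power of two with $n\log^2n\le1/\delta$, so that $\ell=\log(1/\delta)-O(\log\log(1/\delta))$. Use only the tests with $|L|=1$. Put $\rho=\eta/n$, and note that $\eta\rho\ge\delta$.

For $i<j$, let $\Omega_{ij}$ consist of the points $(x_i,x_j)$ which pass their test and have both coordinates at least $\rho$ away from every multiple of $1/n$. Using the maximum norm, define

$$h_{ij}(x_i,x_j)=|\mathcal T|^{-1}\min\{\rho,\ \operatorname{dist}((x_i,x_j),\Omega_{ij})\}.$$

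Then $h$ is 1-Lipschitz, $0\le h\le\rho$, and $h_{ij}=\rho/|\mathcal T|$ wherever the test is failed.

Under the cellwise uniform copula with table $P^*$, the function $h$ vanishes unless some coordinate is within $\rho$ of a grid point. So $E[h]\le2d\eta\rho$. Under independence each test is failed with probability at least $\frac12$, so $E[h]\ge\rho/2$. For large $n$, the value $\alpha=3d\eta\rho$ therefore has depth $\delta$. It is attained by a mixture of these two copulas, and convexity gives $I(\alpha)\le I(P^*)=O(\log\ell)$.

Any copula with $E[h]=\alpha$ has $\Pr(Y\notin\Omega)\le3d|\mathcal T|\eta$. Proposition 2 completes the proof. □

Taking $\epsilon=1/\log(1/\delta)$ and $n=\lceil2/(\epsilon\delta)\rceil$ in Theorem 1, we see that the two bounds match.

**Corollary 1** *For every regular vine $\mathcal V$, as $\delta\to0$,*

$$\sup\{I_{\mathcal V}(\alpha)-I(\alpha)\}=(d-2)\log(1/\delta)+O(\log\log(1/\delta)),$$

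*where the supremum is over all 1-Lipschitz $h$ with at most $1/\delta$ components and all $\alpha$ of depth $\delta$. The same holds if the vine may be chosen after $h$ and $\alpha$ are known.*

### 4.3 A fixed constraint function

The function in Theorem 2 depends on $\delta$. By using infinitely many weak tests we can keep it fixed, and also keep the minimum information small.

**Theorem 3** *For every $\epsilon>0$ there is an infinitely differentiable $h\ge0$ on $[0,1]^d$, with $\alpha_0=\int h>0$, such that $I(\alpha)\le\epsilon$ for $0\le\alpha\le\alpha_0$, while*

$$\min_{\mathcal V}I_{\mathcal V}(\alpha)\to\infty\quad\text{as }\alpha\downarrow0 .$$

*No simplified density on any regular vine satisfies $E[h]=0$.*

*Proof* For each integer $t\ge t_0$ put $\eta_t=4^{-t}$. Choose a power of two $Q_t\ge4$ with $\log Q_t\le\eta_t^4Q_t$, and then a power of two $q_t$ satisfying (6). Choose sign arrays $g^1,\dots,g^t$ with these parameters so that the entrywise product $g^J=\prod_{l\in J}g^l$ is mixed for every nonempty $J\subset[t]$. Lemma 1 and a union bound show that a random choice succeeds with positive probability.

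For each $t$ and each ordered triple $(i,j,k)$ of distinct variables, reserve finitely many binary digits of $x_i$, $x_j$ and $x_k$, using no digit twice. From these digits read

- $a\in[Q_t]$ and $\sigma\in\{\pm1\}^t$ from $x_i$;
- $b\in[Q_t]$ and $\sigma'\in\{\pm1\}^t$ from $x_j$;
- $s\in[q_t]$ from $x_k$.

Let $\mathcal B_{tijk}$ be the event that $\sigma_l\sigma_l'g^l_s(a,b)=1$ for all $l\le t$.

Under Lebesgue measure, conditionally on any one coordinate, these events are independent with probabilities $2^{-t}$. The uniform distribution on the complement of their union is therefore a copula. For large $t_0$ its density is at most $e^\epsilon$.

Each event is a finite union of boxes, up to a null set. Let $h\ge0$ be a smooth function which is positive exactly on the union of the interiors of all these boxes. The copula just constructed has $E[h]=0$. Mixing it with the independence copula gives $I(\alpha)\le\epsilon$ on $[0,\alpha_0]$.

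Now let $f$ be simplified, and let $e=(i,j\mid k)$ be an edge of the second tree. Choose $T\ge1$ so that the event

$$\mathcal G=\{c_e(U_{i|k},U_{j|k})\le T,\ \ f(X_i\mid X_k)\le T,\ \ f(X_j\mid X_k)\le T\}$$

has probability at least $\frac12$. Put $F_J=\prod_{l\in J}\sigma_l\sigma'_lg^l_s(a,b)$, so that $1_{\mathcal B_{tijk}}=2^{-t}\sum_{J\subset[t]}F_J$.

For $J\ne\emptyset$, let $A=a\prod_{l\in J}\sigma_l$ when $f(X_i\mid X_k)\le T$ and $A=0$ otherwise. Define $B$ likewise. Lemma 2, with $Z=X_k$, $\Lambda=Q_t/T$ and $\mathcal H=\{c_e\le T\}$, gives $|E[F_J1_{\mathcal G}]|\le(2+256T^2)4^{-t}$. Hence

$$\Pr(\mathcal B_{tijk})\ge2^{-t-1}-(2+256T^2)4^{-t}\ge2^{-t-2}$$

for some $t\ge t_0$ depending only on $T$ and $t_0$. In particular $E_f[h]>0$.

Finally, suppose that $I(f)\le I_0$. By (2) and (3) we may take $T=e^{6(I_0+1)}$, so that $t$ does not depend on $f$. Densities with information at most $I_0$ are uniformly integrable, and $h>0$ almost everywhere on $\mathcal B_{tijk}$. So $E_f[h]$ is bounded away from zero over all such $f$, which proves the limit. □

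## 5 Specification using discrete densities

Suppose now that a whole $n$-table $P$ is specified. As before $n$ is a large power of two, $\ell=\log n$ and $\eta=1/\ell$. Let $I_{\mathcal V}(P)$ be the infimum of $I(f)$ over the densities simplified on $\mathcal V$ whose table is within total variation distance $\eta$ of $P$. Put

$$\Delta_{\mathcal V}(n)=\sup_P\{I_{\mathcal V}(P)-I(P)\}.$$

In this section $P^*$ is constructed using all tests.

**Theorem 4** *Every regular vine has $\Delta_{\mathcal V}(n)\ge(d-2)\ell-O(\log\ell)$. A C-vine reproduces any table $P$ exactly with information at most $I(P)+(d-2)\ell$.*

*Proof* The first statement follows from (8) and Proposition 2.

For the second, let the root be variable 1. Divide its axis into intervals $J(w)$, $w\in[n]^{d-1}$, where $J(w)$ has length $P(Y_1=w_1,\dots,Y_{d-1}=w_{d-1})$ and lies in cell $w_1$. Given $X_1\in J(w)$, let the other variables be independent, with $X_k$ uniform on cell $w_k$ for $1<k<d$ and with $X_d$ of density $nP(\lceil nx\rceil\mid w)$. This copula has table $P$. It is simplified because every nonempty conditioning set contains the root. Its information is $(d-2)\ell+E[\jmath(w)]\le(d-2)\ell+I(P)$. □

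In a D-vine, the simplifying assumption extends from pairs of variables to whole blocks. This leads to a larger cost.

**Proposition 3** *Let $f$ be simplified on a D-vine, with finite information and with table within $\eta$ of $P^*$. Number the variables along the vine. Let $L=\{k-r,\dots,k-1\}$ and $R=\{k+1,\dots,k+r\}$ be nonempty subsets of $[d]$. Then*

$$I(X_{L\cup\{k\}\cup R})\ge I(X_L)+I(X_R)+r\ell-O(\log\ell).$$

*Proof* Put $U=(U_{i|i+1,\dots,k})_{i\in L}$ and $V=(U_{j|k,\dots,j-1})_{j\in R}$. These are the Rosenblatt (1952) transforms of $X_L$ and $X_R$ given $X_k$. So, given $X_k$, each is uniform on $[0,1]^r$ and determines its block.

By (3), the ratio on the right of (4), with $D=\{k\}$, is the product of the factors for the edges $(i,j)$ with $i\in L$ and $j\in R$. Consider such a factor. Its first argument is a component of $U$ if $j=k+1$, and is otherwise a function of the arguments at $(i,j-1)$. Its second argument is a component of $V$ if $i=k-1$, and is otherwise a function of the arguments at $(i+1,j)$. By induction on $j-i$, the ratio is a function of $(U,V)$ alone. It is also the conditional density of $(U,V)$ given $X_k$. Hence $(L,R)$ is simplified given $\{k\}$, and (9) applies.

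The distribution of $a_L$ is within $\eta$ of uniform on $Q=N^r$ points. So the values having probability greater than $2/Q$ have total probability at most $2\eta$. Put $\xi_L=f(X_L\mid X_k)/f(X_L)$. By (1), with probability $1-O(\eta)$, both $\xi_L\ge\eta Qp_L/2$ and $\xi_L\ge\eta$. The same holds for $R$. By (4) and (9),

$$\frac{f(X_L,X_k,X_R)}{f(X_L)f(X_R)}=c(U,V)\,\xi_L\,\xi_R\ge\tfrac12N^r\ell^{-8}$$

with probability $1-O(\eta)$. Now apply (2), taking $\mu$ to have density $f(x_L)f(x_R)$. □

For an upper bound we use the higher trees to let one variable record the contents of a neighbouring block.

**Proposition 4** *Let $B=\lceil(d+2)/3\rceil$. For a D-vine $\mathcal V$ and every table $P$,*

$$I_{\mathcal V}(P)\le I(P)+3B\lceil\log_2B\rceil\,\ell+O(\log\ell).$$

*Proof* We may assume that $d=3B-2$. Otherwise we append independent uniform variables to $P$ and discard them at the end, which cannot increase the information or the error. Put $\kappa=\lceil\ell^2\rceil$.

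Call $b=1,4,7,\dots,d$ the *bases*. Each base is assigned the coordinates $b-1,b,b+1$, so far as they exist, and these groups partition $[d]$. For each value $y$ of its group, give $b$ an interval $J_b(y)$ of length $P(y)$ inside cell $y_b$, so that these intervals partition the axis. Let $G_b=y$ when $X_b\in J_b(y)$.

A *window* $W$ is an interval of variables which begins and ends with a base. If it has $w$ bases, put $M_W=n^{3w}\kappa^{w-1}$, and let $G_W=(G_b)_{b\in W}$. We construct recursively a simplified D-vine density on $W$ with the following properties.

(i) The cell number of every variable in $W$ equals the corresponding entry of $G_W$. The distribution of $G_W$ is within $O(1/\kappa)$ of the corresponding marginal of $P$.

(ii) Let $b$ be the last variable of $W$, and let $v_j=U_{j|j+1,\dots,b}$ for the other $j\in W$. There are positive integers $N_j$ with $n^3\prod_jN_j\le M_W$ such that, with probability $1-O(1/\kappa)$, $G_W$ equals a fixed function of the *record*
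$$\big(G_b,\ (\lceil N_jv_j\rceil)_j\big).$$

(iii) The mirror image of (ii) holds, starting from the first variable of $W$.

These hold trivially for a single base. Split a larger window as $W=L\cup\{k,k+1\}\cup R$, where the windows $L$ and $R$ have numbers of bases as equal as possible. Keep the densities already constructed on $L$ and $R$.

*Attaching $k$ to $L$.* Let $b=k-1$. Partition the $k$th axis into intervals $J_k(y)$ of length $P(y)$, with $J_k(y)$ inside cell $y_k$. On the edge $(b,k)$, let $X_k$ be uniform on $J_k(G_b)$ given $X_b$. For the other $j\in L$, use on the edge $(j,k\mid j+1,\dots,b)$ the copula density

$$N_j\,1\{\lceil N_ju\rceil=\lceil N_jv\rceil\},$$

with the $N_j$ given by (ii) for $L$.

Then $U_{k|b}$ is the relative position of $X_k$ in $J_k(G_b)$. For $j=b-1,b-2,\dots$ in turn, the edge $(j,k)$ divides the current interval into $N_j$ equal parts and confines $X_k$ to part number $\lceil N_jv_j\rceil$. The next conditional rank of $X_k$ is its relative position in that part. Thus the $k$th axis is partitioned into at most $M_L$ intervals, and the interval containing $X_k$ gives the record of $L$.

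By (ii), this interval determines an estimate $\hat G_L$ equal to $G_L$ with probability $1-O(1/\kappa)$. By (3), the information added is $\mathrm H(G_b)+\sum_j\log N_j\le\log M_L$. We attach $k+1$ to $R$ in the mirror image way, obtaining a function $\hat G_R$ of $X_{k+1}$.

*Joining the halves.* Draw $(G_L',G_R')$ from the appropriate marginal of $P$. Apply a maximal coupling to each component independently, so as to give it the distribution of $\hat G_L$ or $\hat G_R$. The resulting joint distribution $\pi$ is within $O(1/\kappa)$ of that marginal of $P$. By the data processing inequality, its mutual information is at most $I_P(L;R)$, the mutual information of $G'_L$ and $G'_R$.

On the edge $(k,k+1)$ use the copula density

$$\frac{\pi(\hat G_L(x_k),\hat G_R(x_{k+1}))}{\pi(\hat G_L(x_k))\,\pi(\hat G_R(x_{k+1}))}.$$

Use independence on all other edges $(i,j)$ with $i\le k<j$. The density on $W$ is the product of this factor and the densities of the two halves. So $(\hat G_L,\hat G_R)$ has distribution $\pi$, and (i) follows.

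*The record of $W$.* For $j\in R$ keep the integers from (ii) for $R$, whose conditional ranks have not changed. Put $N_k=\kappa M_L$, and put $N_j=1$ for $j=k+1$ and $j\in L$. Then $n^3\prod_jN_j\le\kappa M_LM_R=M_W$.

The record of $R$ gives $G_R$, and hence $\hat G_R$, with probability $1-O(1/\kappa)$. The distribution of $X_k$ given the variables to its right depends only on $\hat G_R$. Given $\hat G_R$, the rank $v_k$ is uniform, and the intervals partitioning the $k$th axis correspond to at most $M_L$ known intervals of $v_k$. So $\lceil N_kv_k\rceil$ identifies the interval, except with probability at most $M_L/N_k=1/\kappa$. This gives $\hat G_L$, and hence $G_L$ with probability $1-O(1/\kappa)$. Thus (ii) holds, and (iii) follows by symmetry.

*The total information.* There are only $B-1$ joins, so the final table is within $O(1/\kappa)$ of $P$. This is at most $\eta$ for large $n$. Each join adds information at most $\log M_L+\log M_R+I_P(L;R)$. Each base takes part in at most $\lceil\log_2B\rceil$ joins, so the first two terms sum to at most $B\lceil\log_2B\rceil(3\ell+\log\kappa)$. The mutual informations telescope to

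$$\sum_b\mathrm H(G_b)-\mathrm H(P)\le d\ell-\mathrm H(P)=I(P).$$

This gives the stated bound. □

Together, the two propositions determine the order of the cost for D-vines.

**Theorem 5** *For a D-vine $\mathcal V$, as $n\to\infty$ through powers of two,*

$$\big(\tfrac12d\log_2d-3d\big)\ell-O(\log\ell)\ \le\ \Delta_{\mathcal V}(n)\ \le\ (d+4)(\log_2d)\,\ell+O(\log\ell).$$

*The single table $P^*$ gives the lower bound for every ordering of the variables.*

*Proof* The upper bound follows from Proposition 4, since $3B\le d+4$ and $\lceil\log_2B\rceil\le\log_2d$ for $d\ge3$.

For the lower bound, define $T(0)=T(1)=T(2)=0$ and $T(d)=2T(r)+r$, where $r=\lfloor(d-1)/2\rfloor$. Discarding a variable cannot increase information. Repeated use of Proposition 3 therefore gives

$$I_{\mathcal V}(P^*)\ge T(d)\,\ell-O(\log\ell).$$

As $P^*$ uses all tests, this holds for every ordering. With $J=\lfloor\log_2(d+1)\rfloor$,

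$$T(d)=\sum_{t=1}^J2^{t-1}\Big(\Big\lfloor\frac{d+1}{2^t}\Big\rfloor-1\Big)\ge\sum_{t=1}^J\Big(\frac{d+1}2-2^t\Big)\ge\tfrac12d\log_2d-3d .$$

Now use (8). □

### 5.1 Example

Suppose that a D-vine is truncated after its first tree, so that it is a Markov chain, and that its table is within $\eta$ of $P^*$. By (3), Proposition 3 becomes

$$I(c_{k-1,k})+I(c_{k,k+1})\ge\min(k-1,d-k)\,\ell-O(\log\ell).$$

Summing over $1<k<d$ shows that the chain has information at least $\frac12\lfloor(d-1)^2/4\rfloor\,\ell-O(\log\ell)$. For large $d$, the order $d\log d$ in Theorem 5 thus depends on the higher trees.

For $d=15$, the information needed for $P^*$ has the following coefficients of $\log n$.

| Class of copulas | Coefficient |
|---|---|
| All copulas | $0$ |
| Simplified C-vines | $13$ |
| Simplified D-vines, in any order | at least $T(15)=17$ |
| Markov chains, in any order | at least $24.5$ |

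## 6 Conclusions

We have measured what can be lost when the minimum information principle is applied within the class of simplified vines. Lipschitz constraints in the interior of their feasible region can be met exactly on every regular vine. For at most $1/\delta$ jointly 1-Lipschitz constraints of depth $\delta$, the worst-case cost is $(d-2)\log(1/\delta)$ to leading order, and it already arises from a sum of bivariate functions. The lower bounds allow arbitrary bivariate copula densities, so no enlargement of the bivariate families can avoid them. They do not apply when the copulas may vary with the conditioning variables.

For full tables, with the tolerance of Sect. 5, the cost separates vine structures. It is linear in $d$ for C-vines and of order $d\log d$ for D-vines.

These are worst-case results, and the costly specifications are built from random signs. We have not determined the cost for particular constraints such as rank correlations. The factor of two between the leading terms in Theorem 5 also remains open.
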